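\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newcommand{\bfA}{{\mathbf A}}
\newcommand{\bfB}{{\mathbf B}}
\newcommand{\calA}{{\mathcal A}}
\newcommand{\calB}{{\mathcal B}}
\newcommand{\calS}{{\mathcal S}}
\newcommand{\calT}{{\mathcal T}}
\newcommand{\calX}{{\mathcal X}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{An asymptotic characterization of the tensor train ranks\\ of antisymmetric and symmetric tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textit{Key words:} tensor, antisymmetric, tensor train, low rank, Gorenstein Hilbert function.

\vspace{1ex}
\textit{AMS subject classification.} 15A69, 15A75, 13D40, 65F99

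\begin{abstract}
We ask which tuples $(r_1,\ldots,r_{d-1})$ occur as the tensor train ranks of an antisymmetric tensor of fixed order $d$ and arbitrary size. Apart from $r_k=r_{d-k}$ and a parity condition, the answer is governed by one explicit inequality between each rank and its two neighbors. Every attainable tuple satisfies these inequalities up to a term of lower order, and every tuple that satisfies them with a margin of lower order is attained exactly. The same theorem holds for symmetric tensors, where it gives an asymptotic description of the Hilbert functions of graded Artinian Gorenstein algebras of any fixed socle degree. We also show that, for every $d\ge4$, no tensor train truncation that preserves antisymmetry is quasi-optimal, even if it may exceed the prescribed rank by a fixed factor smaller than two.
\end{abstract}

\section{Introduction}

Let $\calA\in\R^{n\times\cdots\times n}$ be an \emph{antisymmetric} tensor of order $d$, so that exchanging two indices reverses the sign of an entry. If the first $k$ indices label rows and the others label columns, $\calA$ becomes an $n^k\times n^{d-k}$ matrix of some rank $r_k$. The numbers $r_1,\ldots,r_{d-1}$ are the \emph{tensor train (TT) ranks} of $\calA$~\cite{Oseledets}. Any other choice of $k$ row indices gives the same rank, so these numbers also determine the ranks of $\calA$ in every hierarchical Tucker format~\cite{Grasedyck}.

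Such tensors arise from wave functions of fermions, and one would like to compress them without losing antisymmetry. For the Tucker format, which only involves $r_1$, Begovi\'c Kova\v{c} and Kressner~\cite{BK} answered two basic questions. For $d\ge3$, the possible values of $r_1$ are $0$, $d$, and the integers from $d+2$ to $n$. Moreover, the truncated higher-order singular value decomposition (HOSVD) is antisymmetric and quasi-optimal. They left open what carries over to the TT format, which avoids a core of order $d$. Hackbusch~\cite{Hackbusch} discusses the representation of antisymmetric tensors in such formats, and the TT case is raised again in~\cite{WHL}. We address both questions for the TT format.

Our main result concerns the attainable ranks. Clearly $r_k=r_{d-k}$, and $r_{d/2}$ is even if $d\equiv2\pmod4$. With $r_0=r_d=1$, we show that for fixed $d$ the only further restrictions, to leading order, are
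\begin{equation}\label{eq:main}
 r_k\ \ge\ \frac{\big((k+1)!\,r_{k+1}\big)^{\frac{k}{k+1}}}{k!}
 +\frac{\big((d-k+1)!\,r_{k-1}\big)^{\frac{d-k}{d-k+1}}}{(d-k)!},
 \qquad k=1,\ldots,d-1.
\end{equation}
More precisely, no nonzero antisymmetric tensor violates~\eqref{eq:main} by more than $6d\,r_k^{1-1/d}$. Conversely, a tuple with the stated symmetry and parity that satisfies~\eqref{eq:main} with a margin of $C_d\,r_k^{1-1/d^3}$ is the exact tuple of TT ranks of an antisymmetric tensor. Tuples in the remaining boundary layer are not decided. For example, for $d=6$ the leading terms are
\[
 r_1\ge(2r_2)^{1/2},\qquad
 r_2\ge\tfrac12(6r_3)^{2/3}+\tfrac1{24}(120r_1)^{4/5},\qquad
 r_3\ge\tfrac13(24r_2)^{3/4}.
\]

The theorem also holds for symmetric tensors, without the parity condition, and there the question has a long history. By Macaulay duality, the sequences $(1,r_1,\ldots,r_{d-1},1)$ of nonzero symmetric tensors are exactly the Hilbert functions of standard graded Artinian Gorenstein algebras of socle degree $d$; see~\cite{IK}. Stanley~\cite{Stanley} characterized these sequences for $r_1\le3$ and found the nonunimodal example $(1,13,12,13,1)$. Harima~\cite{Harima} characterized those of algebras with the weak Lefschetz property, all of which are unimodal. Boij~\cite{Boij} constructed sequences with arbitrarily many valleys, and Holleben and Nicklasson~\cite{HN} showed that the entries in the first half can be ordered in any way. Closest to our result is the work of Migliore, Nagel, and Zanello~\cite{MNZ1,MNZ2}. They proved a conjecture of Stanley and, more generally, determined the asymptotically smallest value of one entry $r_j$ when $r_1$ is given. For $d\le5$ only $r_1$ and $r_2$ are free, and their theorem together with the interval property~\cite{PSZ} describes the symmetric case to leading order. To our knowledge, no such description was available for symmetric tensors of order $d\ge6$ or for antisymmetric tensors of order $d\ge4$.

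The main difficulty is to raise one rank $r_p$ while the other ranks grow no more than they must. A generic pairing of $p$ indices with $d-p$ indices fails to do so. We instead pack many tensors associated with the complete bipartite graph $K_{p,d-p}$ into nested index ranges. The same tensors give a negative answer to the second question. For every $d\ge4$ and $\varepsilon>0$ there are a rank $r$ and antisymmetric tensors $\calA_t$ whose best approximation with TT ranks at most $r$ has error $O(t^2)$, whereas every antisymmetric approximation with TT ranks at most $(2-\varepsilon)r$ has error at least $t$.

Section~\ref{sec:ranks} states the characterization, proves that the inequalities are necessary, and draws some consequences. Tensors with prescribed ranks are constructed in Section~\ref{sec:construction}. Section~\ref{sec:approx} treats approximation.

\section{Tensor train ranks of antisymmetric tensors}\label{sec:ranks}

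The two symmetry types can be handled together. In Sections~\ref{sec:ranks} and~\ref{sec:construction}, \emph{structured} means either antisymmetric throughout or symmetric throughout. The size $n$ is not fixed, and tensors are padded with zeros when necessary. Constants in $O(\cdot)$ depend only on $d$ unless stated otherwise.

The $k$th \emph{unfolding} of a tensor $\calA$ of order $d$ has the entry $\calA(i_1,\ldots,i_d)$ in row $(i_1,\ldots,i_k)$ and column $(i_{k+1},\ldots,i_d)$. We denote its rank by $r_k(\calA)$ and put $r(\calA)=(r_1(\calA),\ldots,r_{d-1}(\calA))$. For $\calA\ne0$ we have $r_0(\calA)=r_d(\calA)=1$.

If $\calA$ is structured, it suffices to keep one row for each multiset of $k$ indices and one column for each multiset of $d-k$ indices. In the antisymmetric case we keep only sets. The resulting \emph{reduced unfolding} $\bfA_k$ still has rank $r_k(\calA)$. The order in which a set is listed affects only the sign of its row or column. The \emph{elementary tensor} $[i_1,\ldots,i_d]$ is the structured tensor that equals $1$ at $(i_1,\ldots,i_d)$ and vanishes outside the permutations of this position. In the antisymmetric case its indices must be distinct. All its ranks are at most $2^d$. For two structured tensors that use disjoint sets of indices, we define $\calA\cdot\calB$ by extending $[\alpha]\cdot[\beta]=[\alpha,\beta]$ bilinearly. Finally, let
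\[
 H_\calA(t)=\sum_{k=0}^d r_k(\calA)\,t^k .
\]

\begin{lemma}\label{lemma:basic}
Let $\calA$ and $\calB$ be structured tensors that use disjoint sets of indices, and let $d$ be the order of $\calA$.
\begin{itemize}
\item[(i)] We have $r_k(\calA)=r_{d-k}(\calA)$. If $\calA$ is antisymmetric and $d\equiv2\pmod4$, then $r_{d/2}(\calA)$ is even.
\item[(ii)] If $\calB$ also has order $d$, then $r(\calA+\calB)=r(\calA)+r(\calB)$.
\item[(iii)] $H_{\calA\cdot\calB}=H_\calA H_\calB$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\bfA_{d-k}=\pm\bfA_k^T$, with sign $(-1)^{k(d-k)}$ in the antisymmetric case. This gives (i). For $1\le k\le d-1$, the matrices $\bfA_k$ and $\bfB_k$ occupy different rows and different columns, which gives (ii). For (iii), group the rows of the $k$th reduced unfolding of $\calA\cdot\calB$ by the number $j$ of indices that belong to $\calA$. This exhibits it as the direct sum of the matrices $\pm\bfA_j\otimes\bfB_{k-j}$.
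\end{proof}

We call an integer tuple $(r_1,\ldots,r_{d-1})$ \emph{admissible} if it has the symmetry, and where applicable the parity, stated in Lemma~\ref{lemma:basic}(i).

\subsection{Restrictions on the tensor train ranks}

For $j\ge2$ let
\[
 \varphi_j(x)=\frac{(j!\,x)^{1-1/j}}{(j-1)!}\quad(x\ge0),\qquad \varphi_j(x)=0\quad(x<0).
\]
Thus $\varphi_j$ maps $y^j/j!$ to $y^{j-1}/(j-1)!$ for $y\ge0$. It is nondecreasing and subadditive, and $j!\ge(j/e)^j$ gives $\varphi_j(x)\le e\,x^{1-1/j}$ for $x\ge0$. For a tuple $r$ of positive numbers, extended by $r_0=r_d=1$, the margin in~\eqref{eq:main} is
\[
 \Delta_k(r)=r_k-\varphi_{k+1}(r_{k+1})-\varphi_{d-k+1}(r_{k-1}).
\]

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $\delta=d^{-3}$. There is a constant $C_d$ such that the following holds, both for antisymmetric and for symmetric tensors of order $d$.
\begin{itemize}
\item[(i)] If $\calA\ne0$ is structured, then $r=r(\calA)$ is admissible and
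\[
 \Delta_k(r)\ge-6d\,r_k^{1-1/d},\qquad k=1,\ldots,d-1.
\]
\item[(ii)] If $r$ is an admissible tuple of positive integers and
\[
 \Delta_k(r)\ge C_d\,r_k^{1-\delta},\qquad k=1,\ldots,d-1,
\]
then for every $n\ge r_1$ there is a structured $\calA\in\R^{n\times\cdots\times n}$ with $r(\calA)=r$.
\end{itemize}
\end{theorem}

Part (ii) is proved in Section~\ref{sec:construction}. Part (i) rests on two classical facts, which we prove in the form needed. The first goes back to Flanders~\cite{Flanders}.

\begin{lemma}\label{lemma:maxrank}
Let $X$ have maximal rank in a linear space of linear maps between two finite-dimensional spaces. Then $Y(\ker X)\subset\operatorname{range}X$ for every $Y$ in that space.
\end{lemma}

\begin{proof}
Suppose that $Xu=0$ and $Yu\notin\operatorname{range}X$, and let $Xu_1,\ldots,Xu_\rho$ be a basis of $\operatorname{range}X$. For all but finitely many $\lambda$, the vectors $(X+\lambda Y)u_i$ and $(X+\lambda Y)u=\lambda Yu$ are linearly independent. This contradicts the maximality of $\rho$.
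\end{proof}

We order multisets of indices lexicographically by their multiplicity vectors, so that $\alpha<\beta$ implies $\alpha+\gamma<\beta+\gamma$. The \emph{leading multiset} of a nonzero structured tensor, or of a nonzero vector indexed by multisets, is the largest one that carries a nonzero entry. By Gaussian elimination, exactly $\dim K$ leading multisets occur in a subspace $K$.

Let $c_v\calX=\calX\times_1v^T$ be the contraction of the first index with $v\in\R^n$. For a space $K$ of tensors, $\partial K$ denotes the span of all $c_v\calX$ with $\calX\in K$. The second fact is a weak form of the theorems of Macaulay and of Kruskal and Katona; see~\cite{AHH,Stanley}.

\begin{lemma}\label{lemma:shadow}
If $K$ is a space of structured tensors of order $j\ge2$, then
\[
 \dim\partial K\ge\varphi_j\big(\dim K-(j-1)\dim\partial K\big).
\]
\end{lemma}

\begin{proof}
Let $F$ and $F'$ be the families of leading multisets of $K$ and $\partial K$. If $\alpha$ leads $\calX$ and $i\in\alpha$, then $\alpha-\{i\}$ leads $c_{e_i}\calX$. Removing one element from a member of $F$ therefore gives a member of $F'$.

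A member of $F$ with a repeated element arises from a member of $F'$ by repeating one of its elements. There are at most $(j-1)|F'|$ such members. The remaining $m\ge|F|-(j-1)|F'|$ members are sets, and they have $j!\,m$ orderings in total. Deleting a fixed coordinate maps these orderings to at most $(j-1)!\,|F'|$ tuples. The Loomis--Whitney inequality~\cite{LW} states that the $(j-1)$st power of the size of a finite subset of $\Z^j$ is at most the product of the sizes of these $j$ projections. Hence $(j!\,m)^{j-1}\le((j-1)!\,|F'|)^j$, that is, $|F'|\ge\varphi_j(m)$.
\end{proof}

Lemma~\ref{lemma:shadow} bounds $r_k$ from below in terms of either neighbor. We now show that the two bounds add up. The use of a generic contraction follows~\cite{MNZ1,MNZ2}; for the exterior algebra, compare~\cite{BjK}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Admissibility is Lemma~\ref{lemma:basic}(i). Let $D_j$ be the column space of the $j$th unfolding of $\calA$. It is a space of structured tensors of order $j$ and has dimension $r_j$. The space $c_vD_{j+1}$ is the column space of the $j$th unfolding of $c_v\calA$. It lies in $D_j$ because $\calA$ is structured.

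Fix $k$ and choose $v$ such that $c_v:D_{k+1}\to D_k$ has the largest possible rank $b$. Since $c_v\calA$ is structured of order $d-1$,
\[
 b=r_k(c_v\calA)=r_{d-k-1}(c_v\calA)=\dim c_vD_{d-k}.
\]
Let $K$ and $K'$ be the kernels of $c_v$ on $D_{k+1}$ and on $D_{d-k+1}$. Then
\[
 \dim K\ge r_{k+1}-r_k,\qquad \dim K'\ge r_{d-k+1}-r_{d-k}=r_{k-1}-r_k .
\]
Lemma~\ref{lemma:maxrank} gives $\partial K\subset c_vD_{k+1}$, so $\dim\partial K\le b$. On structured tensors we have $c_vc_w=\pm c_wc_v$. Thus $\partial K'$ lies in the kernel of $c_v$ on $D_{d-k}$, and $\dim\partial K'\le r_k-b$. Adding the two bounds and applying Lemma~\ref{lemma:shadow} yields
\[
 r_k\ge\dim\partial K+\dim\partial K'\ge\varphi_{k+1}(r_{k+1}-dr_k)+\varphi_{d-k+1}(r_{k-1}-dr_k).
\]
By subadditivity, $\Delta_k(r)\ge-\varphi_{k+1}(dr_k)-\varphi_{d-k+1}(dr_k)\ge-2ed\,r_k^{1-1/d}$.
\end{proof}

\subsection{Consequences}

Theorem~\ref{thm:main} shows that large ranks of not too different size can be prescribed freely. For symmetric tensors this strengthens the results on valleys and orderings in~\cite{Boij,HN}.

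\begin{corollary}
Let $d\ge3$ and let $m$ be sufficiently large in terms of $d$. Every admissible tuple with entries between $m$ and $m^{d/(d-1)}$ equals $r(\calA)$ for a structured tensor $\calA$.
\end{corollary}

\begin{proof}
The function $\varphi_d$ is only evaluated at $1$. The other terms subtracted in $\Delta_k(r)$ are $O(m^{d(d-2)/(d-1)^2})=o(m)$. Hence $\Delta_k(r)\ge r_k/2\ge C_dr_k^{1-\delta}$ for large $m$.
\end{proof}

The theorem also gives the extremal relation between any two ranks. For symmetric tensors and $k=1$, the next statement is the theorem of Migliore, Nagel, and Zanello~\cite{MNZ2}.

\begin{corollary}
Fix $d$ and two distinct integers $1\le j,k\le d/2$. Let $m\to\infty$, through even values if admissibility requires $r_k$ to be even. The smallest value of $r_j(\calA)$ among structured tensors of order $d$ with $r_k(\calA)=m$ is $(1+o(1))\sigma_j$, where
\[
 \sigma_j=\begin{cases}
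 (k!\,m)^{j/k}/j!, & j<k,\\[2pt]
 \big((d-k)!\,m\big)^{(d-j)/(d-k)}/(d-j)!, & k<j<d/2,\\[2pt]
 2\big((d-k)!\,m\big)^{(d-j)/(d-k)}/(d-j)!, & k<j=d/2.
 \end{cases}
\]
\end{corollary}

\begin{proof}
Put $\sigma_k=m$. In the three cases, $\sigma_j$ equals $\varphi_{j+1}(\sigma_{j+1})$, $\varphi_{d-j+1}(\sigma_{j-1})$, and $2\varphi_{j+1}(\sigma_{j-1})$, respectively. The lower bound follows from Theorem~\ref{thm:main}(i) by induction on $|j-k|$.

For the upper bound, fix $\varepsilon>0$ and set $r_k=m$. For all other $j\le d/2$, let $r_j$ be the least even integer not below $(1+\varepsilon)^{|j-k|}\sigma_j$, and put $r_{d-j}=r_j$. For $j\ne k$, the terms of $\Delta_j(r)$ that occur in the above recursion sum to at most $(1+o(1))r_j/(1+\varepsilon)$. Every other subtracted term, including both terms for $j=k$, comes from a neighbor of size $O(r_j)$ and is therefore $o(r_j)$. So Theorem~\ref{thm:main}(ii) applies for large $m$.
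\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses only that $\R$ is infinite and, in the antisymmetric case, that $2\ne0$. The symmetric case thus applies to the Hilbert functions of standard graded Artinian Gorenstein algebras over every infinite field.
\end{remark}

\section{Tensors with prescribed ranks}\label{sec:construction}

We first attain a tuple up to errors of lower order and then remove these errors. Throughout this section, $d\ge3$, $h=\lfloor d/2\rfloor$, and $\delta=d^{-3}$.

\subsection{Bipartite tensors}

Let $p,q,N\ge1$. Take pairwise disjoint index sets $X_1,\ldots,X_p$ of size $N^q$ and $Y_1,\ldots,Y_q$ of size $N^p$. Identify each $X_u$ with $\{1,\ldots,N\}^q$ and each $Y_v$ with $\{1,\ldots,N\}^p$. For an array $a\in\{1,\ldots,N\}^{p\times q}$, row $u$ is then an index $\xi_u(a)\in X_u$, and column $v$ is an index $\eta_v(a)\in Y_v$. We call
\[
 \calT=\sum_a\,[\xi_1(a),\ldots,\xi_p(a),\eta_1(a),\ldots,\eta_q(a)]
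\]
a \emph{bipartite tensor of type $(p,q,N)$}. It is the structured version of the graph tensor of $K_{p,q}$. The following lemma is the familiar relation between cuts of a graph and unfoldings of its tensor; see, e.g.,~\cite{CVZ}.

\begin{lemma}\label{lemma:bipartite}
The $k$th reduced unfolding of $\calT$ is a direct sum of blocks, one for each choice of $i$ sets $X_u$ and $j$ sets $Y_v$ with $i+j=k$. The rows of this block take one index from each chosen set, and its columns take one from each remaining set. Its rank is $N^{c(i,j)}$, where
\[
 c(i,j)=pq-ij-(p-i)(q-j).
\]
In particular, $c(p,0)=c(0,q)=pq$, and $c(i,j)\le pq-1$ otherwise.
\end{lemma}

\begin{proof}
A nonzero entry of $\calT$ has one index in each of the $p+q$ sets, which gives the block structure. Up to signs of rows and columns, a block is a Kronecker product with one factor for each position $(u,v)$. This factor expresses that the two copies of $a_{uv}$, in $X_u$ and in $Y_v$, agree. It is $I_N$ if exactly one of $X_u,Y_v$ is chosen. Otherwise it is a nonzero row or column vector. The latter happens for $ij+(p-i)(q-j)$ positions.
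\end{proof}

\subsection{Approximate ranks}

In this subsection we fix real numbers $s_k=s_{d-k}\ge1$, with $s_0=s_d=1$, such that $\Delta_k(s)\ge0$ for $1\le k\le d-1$. Put
\[
 x_k=(k!\,s_k)^{1/k},\qquad n_k=\lfloor x_k\rfloor,\qquad k=1,\ldots,d.
\]
The assumption then reads
\begin{equation}\label{eq:nested}
 s_k=\frac{x_k^k}{k!}\ \ge\ \frac{x_{k+1}^k}{k!}+\frac{x_{d-k+1}^{d-k}}{(d-k)!},
\end{equation}
and it implies $n_1\ge n_2\ge\cdots\ge n_d$.

A matrix indexed like a $k$th reduced unfolding will be called \emph{confined} if each nonzero entry has all its row indices at most $n_{k+1}$ or all its column indices at most $n_{d-k+1}$. Confined matrices form a linear space. They are covered by $x_{k+1}^k/k!+O(x_{k+1}^{k-1})$ rows and $x_{d-k+1}^{d-k}/(d-k)!+O(x_{d-k+1}^{d-k-1})$ columns. By~\eqref{eq:nested}, a confined matrix therefore has rank at most
\begin{equation}\label{eq:confined}
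 s_k+O(s_k^{1-1/d}).
\end{equation}

The next lemma raises one rank in small steps, while the other unfoldings stay almost confined.

\begin{lemma}\label{lemma:raise}
For each $p\in\{1,\ldots,h\}$ there are structured tensors $\calS_0=0,\calS_1,\ldots,\calS_J$ of order $d$ with the following properties, for all $l$ and all $k\in\{1,\ldots,h\}\setminus\{p\}$.
\begin{itemize}
\item[(a)] $r_p(\calS_l-\calS_{l-1})=O(s_p^{1-2\delta})$ and $r_p(\calS_J)\ge s_p-O(s_p^{1-2\delta})$.
\item[(b)] $r_k(\calS_l)=O(s_p^{1-2\delta})$.
\item[(c)] The $k$th reduced unfolding of $\calS_l$ is a confined matrix plus a matrix of rank $O(s_k^{1-2\delta})$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $s_p$ is large in terms of $d$, since otherwise $J=0$ works. Let $q=d-p$, so that $s_q=s_p$.

\emph{Case $p<q$.} Put $N=\lfloor s_p^{1/(pq+1)}\rfloor$. Choose $f=\lfloor(n_p-n_q)/N^q\rfloor$ disjoint sets of size $N^q$ in $\{n_q+1,\ldots,n_p\}$, and $g=\lfloor n_q/N^p\rfloor$ disjoint sets of size $N^p$ in $\{1,\ldots,n_q\}$. We have
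\[
 x_p/N^q\ge N^{1/p},\qquad x_q/N^p\ge N^{1/q},\qquad x_q/x_p=O(s_p^{-1/(pq)})=O(1/N).
\]
Thus $f$ and $g$ equal $x_p/N^q$ and $x_q/N^p$ up to factors $1+O(N^{-1/q})$. It follows that
\begin{equation}\label{eq:J}
 J:=\min\left\{\binom fp,\binom gq\right\}=\frac{s_p}{N^{pq}}\big(1+O(N^{-1/q})\big)=O(N).
\end{equation}
Select $J$ different collections of $p$ sets of the first kind and $J$ different collections of $q$ sets of the second kind, and match them one-to-one. The $l$th matched pair defines a bipartite tensor $\calT_l$ of type $(p,q,N)$. Let $\calS_l=\calT_1+\cdots+\calT_l$.

Consider the submatrix of the $p$th reduced unfolding of $\calS_J$ with row indices above $n_q$ and column indices at most $n_q$. It has $JN^{pq}$ nonzero entries. Both the row and the column of such an entry determine $l$ and the array $a$, so no two of these entries share a row or a column. Hence $r_p(\calS_J)\ge JN^{pq}$. Lemma~\ref{lemma:bipartite} also gives
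\[
 r_p(\calT_l)=O(N^{pq}),\qquad r_k(\calS_l)=O(JN^{pq-1})=O(N^{pq}),
\]
where we used $k\notin\{p,q\}$. Since $q(pq+1)\le d^3/2$, these bounds and~\eqref{eq:J} prove (a) and (b).

For (c), call a block in Lemma~\ref{lemma:bipartite} \emph{mixed} if $0<i<p$ and $0<j<q$. As $k\le h<q$, the value $j=q$ does not occur. Every block that is not mixed is confined:
\begin{itemize}
\item If $j=0$, then $k<p$ and the row indices are at most $n_p\le n_{k+1}$.
\item If $i=0$, the row indices are at most $n_q\le n_{k+1}$.
\item If $i=p$, then $d-k<q$ and the column indices are at most $n_q\le n_{d-k+1}$.
\end{itemize}
Suppose that there are mixed blocks, and let $c^*$ be the maximum of $c(i,j)$ over all blocks with $i+j=k$. For a mixed block,
\[
 c(i,j)=\tfrac12\big(c(i+1,j-1)+c(i-1,j+1)\big)-2\le c^*-2.
\]
So the maximum belongs to a confined block, and $N^{c^*}=O(s_k)$ by~\eqref{eq:confined}. The mixed blocks of $\calT_1,\ldots,\calT_l$ therefore have total rank
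\[
 O(JN^{c^*-2})=O(N^{c^*-1})=O(s_k^{1-1/c^*})=O(s_k^{1-1/(pq)}).
\]
This proves (c).

\emph{Case $p=q$.} Put $n=n_p$, and let $\calS$ maximize $r_p$ among the structured tensors of order $d$ and size $n$. Its $p$th reduced unfolding is symmetric or skew-symmetric; let $K$ be its kernel. By Lemma~\ref{lemma:maxrank}, $y^T\bfB_p\,y'=0$ for all $y,y'\in K$ and all structured $\calB$ of this order and size.

Let $\alpha,\alpha'$ be the leading multisets of nonzero $y,y'\in K$. If they were disjoint, $\calB=[\alpha,\alpha']$ would give
\[
 y^T\bfB_p\,y'=\sum_{\beta+\beta'=\alpha+\alpha'}\pm y_\beta\,y'_{\beta'}=\pm y_\alpha\,y'_{\alpha'}\ne0.
\]
So the leading multisets of $K$ intersect pairwise, an argument known from~\cite{SW}. At most $pn^{p-1}$ multisets of size $p$ meet a given one. Hence
\[
 r_p(\calS)\ge\binom np-pn^{p-1}=s_p-O(s_p^{1-1/p}).
\]
Write $\calS$ as a linear combination of elementary tensors of size $n$, and let $\calS_l$ be the partial sums. Then (a) holds. For $k<p$ we have $r_k(\calS_l)\le n^{p-1}=O(s_p^{1-1/p})$, and the $k$th reduced unfolding is confined because $n\le n_{k+1}$. This gives (b) and (c).
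\end{proof}

\begin{lemma}\label{lemma:approx}
If $s_k=s_{d-k}\ge1$ and $\Delta_k(s)\ge0$ for $1\le k\le d-1$, there is a structured tensor $\calA$ of order $d$ with
\[
 r_k(\calA)=s_k+O(s_k^{1-2\delta}),\qquad k=1,\ldots,d-1.
\]
\end{lemma}

\begin{proof}
We start from the zero tensor and treat the numbers $p\in\{1,\ldots,h\}$ in order of decreasing $s_p$. For each $p$ we add a multiple of one of the tensors $\calS_l$ that Lemma~\ref{lemma:raise} provides for this $p$.

Let $\calA'$ be the sum obtained before $p$ is treated. Property (c) of its summands and~\eqref{eq:confined} give
\[
 r_p(\calA')\le s_p+O(s_p^{1-2\delta}).
\]
For all but finitely many $\lambda$ we have
\[
 r_p(\calA'+\lambda\calS_J)\ge r_p(\calS_J)\ge s_p-O(s_p^{1-2\delta}).
\]
Fix such a $\lambda$. By (a), consecutive values of $r_p(\calA'+\lambda\calS_l)$ differ by $O(s_p^{1-2\delta})$. One of these values is therefore $s_p+O(s_p^{1-2\delta})$, and we add the corresponding $\lambda\calS_l$. By (b), a later step $p'$ changes the $p$th rank by only $O(s_{p'}^{1-2\delta})=O(s_p^{1-2\delta})$.
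\end{proof}

\subsection{Exact ranks}

We identify an admissible tuple with $(r_1,\ldots,r_h)$. The admissible tuples, with entries of any sign, form a lattice $\Lambda\subset\Z^h$. Let $R\subset\Lambda$ be the set of all $r(\calA)$ with $\calA$ structured of order $d$. By Lemma~\ref{lemma:basic}(ii), $R$ is closed under addition. We first rule out further congruence conditions.

\begin{lemma}\label{lemma:lattice}
The set $R$ generates $\Lambda$ as a group.
\end{lemma}

\begin{proof}
Let $G_j$ be the additive group generated by the polynomials $H_\calA$ of structured tensors of order $j$. Then $G_iG_j\subset G_{i+j}$ by Lemma~\ref{lemma:basic}(iii), and $1+t\in G_1$.

In the symmetric case, matrices of ranks $2$ and $1$ show that $t\in G_2$. Hence $t^i(1+t)^{d-2i}\in G_d$ for $1\le i\le h$.

In the antisymmetric case, matrices of ranks $4$ and $2$ show that $2t\in G_2$. The tensors $[1,2,3]+[4,5,6]$ and $[1,2,3]+[1,4,5]$ have $r_1=6$ and $r_1=5$, so $t(1+t)\in G_3$. Next consider
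\[
 \calA=[1,2,3,4]+[1,2,5,6]+[3,4,5,6].
\]
On the pairs $\{1,2\},\{3,4\},\{5,6\}$, the matrix $\bfA_2$ has zeros on the diagonal and ones elsewhere, with determinant $2$. On the other twelve pairs it is a signed permutation matrix. Thus $r_2(\calA)=15$, which forces $r_1(\calA)=6$, and
\[
 H_\calA-(1+t)^4-2t(1+t)^2-(2t)^2=t^2\in G_4 .
\]
Products of $t^2$, $t(1+t)$, and $1+t$ now give $t^i(1+t)^{d-2i}\in G_d$ for $1\le i\le h$, unless $i$ is odd and $d=2i$. In that case we obtain $2t^i\in G_d$.

In both cases, the coefficients of $t,\ldots,t^h$ in these $h$ polynomials form a triangular basis of $\Lambda$.
\end{proof}

\begin{lemma}\label{lemma:diagonal}
There are $\varepsilon_0>0$ and $L_0$ such that $R$ contains every $r\in\Lambda$ for which some $L\ge L_0$ satisfies $|r_k-L|\le\varepsilon_0L$ for all $k$.
\end{lemma}

\begin{proof}
For $p=1,\ldots,h$, let $b_p\in R$ be the ranks of a bipartite tensor of type $(p,d-p,N)$. By Lemma~\ref{lemma:bipartite}, the direction of $b_p$ tends to the $p$th unit vector as $N\to\infty$. Fix $N$ so large that $b_1,\ldots,b_h$ form a basis of $\R^h$ in which $(1,\ldots,1)$ has positive coordinates. Let $\Lambda_0$ be the lattice that they span.

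The image of $R$ in the finite group $\Lambda/\Lambda_0$ is closed under addition, and it generates this group by Lemma~\ref{lemma:lattice}. It is therefore the whole group. Fix a representative in $R$ for each class, and let $a$ be the one for the class of $r$. If $\varepsilon_0$ is small and $L_0$ is large, then $(r-a)/L$ is close to $(1,\ldots,1)$. The coordinates of $r-a$ in the basis $b_1,\ldots,b_h$ are then positive integers, and so $r\in R$.
\end{proof}

It remains to reduce a general tuple to one with nearly equal entries. We do this by subtracting elements of $R$ a bounded number of times.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
A change of basis, applied in every mode, compresses a structured tensor to size $r_1$ without changing its ranks. So it suffices to prove $r\in R$.

Call a sequence of positive tuples $r\in\Lambda\setminus R$ \emph{bad} if $\Delta_k(r)/r_k^{1-\delta}\to\infty$ for every $k$. If no constant $C_d$ exists, then there is a bad sequence. Below, $o(\cdot)$ and $O(\cdot)$ refer to the sequence, and finitely many terms are dropped when necessary. Let $r_{\min}$ and $r_{\max}$ be the smallest and largest of $r_1,\ldots,r_{d-1}$. Since $\Delta_k(r)\le r_k$, we have $r_{\min}\to\infty$. Since $\Delta_k(r)\ge0$, we have $r_{k\pm1}=O(r_k^2)$, and hence
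\begin{equation}\label{eq:spread}
 r_{\max}/r_{\min}=O(r_{\min}^{\theta})
\end{equation}
for some $\theta>0$.

Suppose that positive numbers $\ell_k=\ell_{d-k}$ satisfy
\begin{equation}\label{eq:ell}
 \ell_k\le r_k^{1-\delta},\qquad r_k^{1-2\delta}=o(\ell_k),\qquad k=1,\ldots,d-1.
\end{equation}
Then $s=r-\ell$ satisfies $s_k\ge1$ and $\Delta_k(s)\ge\Delta_k(r)-\ell_k\ge0$. Take $\calA$ from Lemma~\ref{lemma:approx} and put $r'=r-r(\calA)$. Because $R$ is closed under addition,
\begin{equation}\label{eq:rest}
 r'\in\Lambda\setminus R,\qquad r'_k=(1+o(1))\,\ell_k .
\end{equation}

We first choose $\ell_k=r_k^{1-2\delta}r_{\min}^{\delta}$, which satisfies~\eqref{eq:ell}. If $r_l$ with $1\le l\le d-1$ enters $\Delta_k(r)$ through $\varphi_j$, then $r_l^{1-1/j}=O(r_k)$, and so
\[
 \varphi_j(r'_l)=O\big(r_k^{1-2\delta}\,r_{\min}^{\delta(1-1/j)}\big)=o(\ell_k).
\]
The terms from $l=0$ and $l=d$ are constant. Thus $\Delta_k(r')=(1-o(1))r'_k$, and $r'$ is again a bad sequence. Moreover, $r'_{\min}\sim r_{\min}^{1-\delta}$ and $r'_{\max}/r'_{\min}\sim(r_{\max}/r_{\min})^{1-2\delta}$. So $r'$ satisfies~\eqref{eq:spread} with $\theta$ multiplied by $(1-2\delta)/(1-\delta)<1$. After finitely many repetitions we reach a bad sequence with $\theta\le\delta$.

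For this sequence we choose $\ell_k=r_{\min}^{1-\delta}$ for all $k$. Condition~\eqref{eq:ell} holds because $(1+\delta)(1-2\delta)<1-\delta$. Now~\eqref{eq:rest} contradicts Lemma~\ref{lemma:diagonal}.
\end{proof}

\section{Low tensor train rank approximation}\label{sec:approx}

From now on we consider only the antisymmetric structure, and $\|\cdot\|$ is the Frobenius norm. Let $\calA$ be antisymmetric and let $\calX$ be any tensor with TT ranks at most $r$. The HOSVD of $\calA$, truncated at multilinear rank $r$, is antisymmetric and has error at most $\sqrt d\,\|\calA-\calX\|$; see~\cite{BK}. For $k\le d/2$, its $k$th TT rank is at most $\binom rk$. For $d\le3$ this is a quasi-optimal antisymmetric truncation with no increase in rank. The following theorem excludes such a truncation for every larger order, even with a constant that depends on $n$ and $r$.

\begin{theorem}\label{thm:approx}
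Let $d\ge4$ and $0<\varepsilon\le1$. There are integers $n,r$, a constant $C$, and antisymmetric tensors $\calA^{(0)},\calA^{(1)}$ of order $d$ and size $n$ such that $\calA_t=\calA^{(0)}+t\calA^{(1)}$ has the following properties for all $t>0$.
\begin{itemize}
\item[(i)] Some tensor $\calX$ with TT ranks at most $r$ satisfies $\|\calA_t-\calX\|\le Ct^2$.
\item[(ii)] Every antisymmetric $\calB$ with $r_2(\calB)\le(2-\varepsilon)r$ satisfies $\|\calA_t-\calB\|\ge t$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $L=(d-1)!$, and let $a$ run over the $m=N^{L^2}$ arrays in $\{1,\ldots,N\}^{L\times L}$. For $1\le k\le d-1$, cut $a$ into $k$ horizontal strips of equal height. Regard each strip as an index, using a separate index set for each $k$ and each strip position. This gives a $k$-tuple $\alpha_k(a)$ of indices. Vertical strips and further separate index sets give $\beta_k(a)$. With one additional index $z$, define
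\[
 \calA^{(0)}=\sum_{k=1}^{d-1}\sum_a\,[\alpha_k(a),\beta_{d-k}(a)],\qquad
 \calA^{(1)}=\sum_{k=1}^{d-2}\sum_a\,[\alpha_k(a),z,\beta_{d-k-1}(a)].
\]
Put $r=2m+d\,2^{d+1}m/N$, and choose $N$ so large that $(2-\varepsilon)r<4m$.

(i) The sum $\sum_a[\alpha_p(a),\beta_q(a)]$ is a bipartite tensor of type $(p,q,N^{L^2/(pq)})$. Inserting $z$ merely attaches this index to the rows or to the columns of each block. By Lemma~\ref{lemma:bipartite}, the $k$th reduced unfolding of $\calA_t$ is thus a sum of at most $d\,2^{d+1}$ blocks. Each has rank at most $m/N$, unless it separates all horizontal strips from all vertical strips.

For $2\le k\le d-2$, the separating blocks with horizontal strips in the rows add up to
\[
 \begin{array}{c|cc}
  & \beta_{d-k} & (z,\beta_{d-k-1})\\ \hline
  \alpha_k & I_m & tI_m\\
  (\alpha_{k-1},z) & tI_m & 0
 \end{array}
\]
Replacing the zero block by $t^2I_m$ gives a matrix of rank $m$. For $k=1$ the second block row is absent, and for $k=d-1$ the second block column is absent, so the rank is already $m$. The separating blocks with vertical strips in the rows form, up to sign, the transpose of the corresponding matrix for $d-k$.

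Hence every reduced unfolding is within $\sqrt{2m}\,t^2$ of a matrix of rank at most $r$. Restoring the omitted rows and columns multiplies this distance by at most $\sqrt{d!}$. By~\cite[Theorem 2.2]{Oseledets}, a tensor whose $d-1$ unfoldings are each within $\tau$ of rank $r$ is within $\sqrt{d-1}\,\tau$ of a tensor with TT ranks at most $r$. This proves (i).

(ii) Let $\calB$ be antisymmetric with $\|\calA_t-\calB\|<t$. In $\bfB_2$, select the $2m$ rows $\alpha_2(a)$, $\beta_2(a)$, followed by the $2m$ rows $(\alpha_1(a),z)$, $(z,\beta_1(a))$. Select the $2m$ columns $\beta_{d-2}(a)$, $\alpha_{d-2}(a)$, followed by the $2m$ columns $(z,\beta_{d-3}(a))$, $(\alpha_{d-3}(a),z)$. An entry of $\calB$ that contains $z$ twice vanishes, so this submatrix has the form
\[
 \begin{bmatrix} * & P\\ Q & 0\end{bmatrix},\qquad P,Q\in\R^{2m\times2m}.
\]
For $\calA_t$, the blocks in the positions of $P$ and $Q$ are diagonal with entries $\pm t$. A perturbation of norm less than $t$ leaves them invertible. Thus $r_2(\calB)\ge4m>(2-\varepsilon)r$.
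\end{proof}

Part (ii) depends on the zeros that antisymmetry forces at repeated indices. Unlike Theorem~\ref{thm:main}, this argument does not apply to symmetric tensors.

\section{Conclusions}

For every fixed order, the inequalities~\eqref{eq:main}, together with symmetry and parity, determine the TT ranks of antisymmetric and of symmetric tensors up to a boundary layer of lower order. We have not classified the tuples inside that layer, computed the constant $C_d$, or optimized the exponent $\delta$. From order four on, quasi-optimal truncation cannot preserve antisymmetry unless the ranks are allowed to grow. The necessary growth lies, asymptotically, between $2r$ and the bound $\binom{r}{\lfloor d/2\rfloor}$ provided by the HOSVD. Its true size remains open.

\begin{thebibliography}{00}

\bibitem{AHH}
\textsc{A. Aramova, J. Herzog, T. Hibi}, \textit{Gotzmann theorems for exterior algebras and combinatorics},
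J. Algebra, 191 (1997), pp. 174--211.

\bibitem{BK}
\textsc{E. Begovi\'c Kova\v{c}, D. Kressner}, \textit{Structure-preserving low multilinear rank approximation of antisymmetric tensors},
SIAM J. Matrix Anal. Appl., 38 (2017), pp. 967--983.

\bibitem{BjK}
\textsc{A. Bj\"orner, G. Kalai}, \textit{An extended Euler--Poincar\'e theorem},
Acta Math., 161 (1988), pp. 279--303.

\bibitem{Boij}
\textsc{M. Boij}, \textit{Graded Gorenstein Artin algebras whose Hilbert functions have a large number of valleys},
Comm. Algebra, 23 (1995), pp. 97--103.

\bibitem{CVZ}
\textsc{M. Christandl, P. Vrana, J. Zuiddam}, \textit{Asymptotic tensor rank of graph tensors: beyond matrix multiplication},
Comput. Complexity, 28 (2019), pp. 57--111.

\bibitem{Flanders}
\textsc{H. Flanders}, \textit{On spaces of linear transformations with bounded rank},
J. London Math. Soc., 37 (1962), pp. 10--16.

\bibitem{Grasedyck}
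\textsc{L. Grasedyck}, \textit{Hierarchical singular value decomposition of tensors},
SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2029--2054.

\bibitem{Hackbusch}
\textsc{W. Hackbusch}, \textit{On the representation of symmetric and antisymmetric tensors},
in Contemporary Computational Mathematics, Springer, 2018, pp. 483--515.

\bibitem{Harima}
\textsc{T. Harima}, \textit{Characterization of Hilbert functions of Gorenstein Artin algebras with the weak Stanley property},
Proc. Amer. Math. Soc., 123 (1995), pp. 3631--3638.

\bibitem{HN}
\textsc{T. Holleben, L. Nicklasson}, \textit{Roller coaster Gorenstein algebras and Koszul algebras failing the weak Lefschetz property},
Preprint (2025).

\bibitem{IK}
\textsc{A. Iarrobino, V. Kanev}, \textit{Power Sums, Gorenstein Algebras, and Determinantal Loci},
Lecture Notes in Math. 1721, Springer, 1999.

\bibitem{LW}
\textsc{L. H. Loomis, H. Whitney}, \textit{An inequality related to the isoperimetric inequality},
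Bull. Amer. Math. Soc., 55 (1949), pp. 961--962.

\bibitem{MNZ1}
\textsc{J. Migliore, U. Nagel, F. Zanello}, \textit{On the degree two entry of a Gorenstein $h$-vector and a conjecture of Stanley},
Proc. Amer. Math. Soc., 136 (2008), pp. 2755--2762.

\bibitem{MNZ2}
\textsc{J. Migliore, U. Nagel, F. Zanello}, \textit{Bounds and asymptotic minimal growth for Gorenstein Hilbert functions},
J. Algebra, 321 (2009), pp. 1510--1521.

\bibitem{Oseledets}
\textsc{I. V. Oseledets}, \textit{Tensor-train decomposition},
SIAM J. Sci. Comput., 33 (2011), pp. 2295--2317.

\bibitem{PSZ}
\textsc{S. G. Park, R. P. Stanley, F. Zanello}, \textit{Proof of the Gorenstein interval conjecture in low socle degree},
J. Algebra, 523 (2019), pp. 192--200.

\bibitem{SW}
\textsc{A. Scott, E. Wilmer}, \textit{Combinatorics in the exterior algebra and the Bollob\'as two families theorem},
J. London Math. Soc., 104 (2021), pp. 1812--1839.

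\bibitem{Stanley}
\textsc{R. P. Stanley}, \textit{Hilbert functions of graded algebras},
Adv. Math., 28 (1978), pp. 57--83.

\bibitem{WHL}
\textsc{Y. Wang, Y. Hu, X. Liu}, \textit{Lower bound on the representation complexity of antisymmetric tensor product functions},
arXiv:2501.05958 (2025).

\end{thebibliography}

\end{document}
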